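# The Exact Worst Case of Nearest Neighbor Estimation Under Arbitrary Sampling in the Plane

Claude

*Autonomous unpublished manuscript*

***Abstract*—For a Lipschitz regression function, the cumulative excess risk of the nearest neighbor rule is governed by the sum of the squared distances from each sample to its nearest predecessor. We ask which sequence of samples in a planar set $A$ makes this sum largest. The maximum is shown to be $(|A|+o(1))\log_4 n$ for every compact $A$, where $|A|$ is the area, and $|A|\log_4 n+O(1)$ under a mild condition on the boundary. It is attained by nested square lattices. Hexagonal lattices fall short, and in every nearly extremal sequence almost all of the sum comes from samples whose Voronoi cells are nearly square on arrival. The proof rests on a potential that mixes a Voronoi term with a Delaunay term, and on a sharp inequality for convex polygons. We also find the exact leading constants for stationary sampling and for $k$th nearest neighbors. Finally, we prove a planar de Bruijn–Erdős theorem: if $\delta_n$ is the minimum distance among the first $n$ terms of a sequence in a region $A$, the largest possible value of $\liminf n\delta_n^2$ is $|A|/\ln 4$.**

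***Index Terms*—Nearest neighbor, arbitrary sampling, worst case, sharp constants, stationary sampling, nested packings, square lattice, Voronoi cell.**

## I. Introduction

Samples $x_1,x_2,\dots$ arrive one at a time in a compact set $A\subset\mathbb R^2$, and the label of each is estimated by the label of the closest earlier sample. Let $d_i$ be the distance from $x_i$ to that sample. For a Lipschitz regression function, the cumulative squared-error risk of this nearest neighbor (NN) rule exceeds twice the cumulative Bayes risk by at most a multiple of $\sum d_i^2$. We ask what the worst sequence of samples looks like and exactly how much it costs.

Cover [4] found the limiting risk of the rule for independent samples. Kulkarni and Posner [8] removed all assumptions on the samples by bounding $\sum d_i^\gamma$ in terms of covering radii. Steele [13] had found the worst case order of such sums in a cube while studying sequentially constructed trees. In the plane, $\sum d_i^2$ has order $\ln n$, so the question concerns the coefficient of $|A|\ln n$. For independent uniform samples in a square the mean has coefficient $1/\pi$ [9], [14]. Mixing samples are studied in [6]. If later points may also serve as neighbors the sum is bounded, and Pinelis [10] determined its maximum in a rectangle.

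For the worst case, the bound of [8] and the optimal covering density of discs give the coefficient $8/\sqrt{27}\approx1.540$. Samples with $d_i>t$ are $t$-separated, so the optimal packing density improves this to $2/\sqrt3\approx1.155$ (see [5] for both densities). We know of no better upper bound. It treats each scale separately, whereas one sequence must produce packings that are nested across all scales.

Two constructions suggest themselves. Repeatedly adding the centers of the triangles of a hexagonal lattice gives the coefficient $4/(3\sqrt3\ln3)\approx0.7007$. Repeatedly adding the centers of the squares of a square lattice gives $1/\ln4\approx0.7213$. The second pattern is familiar from Bayer's ordered dither [1], and it is what farthest-point insertion produces in a square [11]. Our main result is that no sequence has a larger coefficient.

Section II gives the definitions and introduces a potential. Section III proves the inequality for convex polygons on which everything depends. Section IV deduces the worst case under arbitrary sampling, the local shape of nearly extremal sequences, and the worst case under stationary sampling. Section V treats $k$th nearest neighbors.

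Section VI concerns the minimum distance $\delta_n$ among the first $n$ samples. On a circle of length one, de Bruijn and Erdős [3] proved that $\liminf n\delta_n\le1/\ln4$, with equality for the sequence $\log_2(2n-1)$ modulo one (see also [2], and [7] for higher dimensions). We obtain the sharp planar constant, which to our knowledge had not been determined.

## II. Problem Formulation and Preliminaries

### A. Distances and Risks

Throughout, $A\subset\mathbb R^2$ is compact, with area $|A|$ and diameter $\Delta>0$. Its open $t$-neighborhood is $A_t$. We call $A$ *regular* if $|A_t\setminus A|=O(t)$ as $t\to0$. Convex sets and polygons are regular. Define

$$d_i=\min_{j<i}\|x_i-x_j\|,\qquad D_n(A)=\max_{x_1,\dots,x_n\in A}\ \sum_{i=2}^n d_i^2 .$$

For statements about risk we use the model of [8] with Lipschitz exponent one and constant variance. The samples $X_1,X_2,\dots$ form an arbitrary random process in $A$.

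*Assumption 1:* Given the samples, the labels $Y_i\in\mathbb R^s$ are independent, with means $m(X_i)$ and common total variance $\sigma^2$. The function $m$ is $L$-Lipschitz.

The Bayes risk is then $\sigma^2$. Let $X_i'$ be the nearest predecessor of $X_i$, with ties broken by index, and let $Y_i'$ be its label. Expanding the square as in [8, Lemma 1] shows that the cumulative risk is

$$C_n:=\sum_{i=2}^nE\big[\|Y_i-Y_i'\|^2\mid X_1,\dots,X_n\big]=2(n-1)\sigma^2+\sum_{i=2}^n\|m(X_i)-m(X_i')\|^2. \tag{1}$$

### B. The Potential

Call $S\subset\mathbb R^2$ a *net* if it is locally finite and the distance to $S$ is a bounded function. For a net put

$$u_S(y)=\min_{\xi\in S}\|y-\xi\|^2,\qquad v_S(y)=\max_{z\in\mathbb R^2}\big[u_S(z)-\|y-z\|^2\big].$$

Both functions decrease when $S$ grows, and $u_S\le v_S\le\sup u_S$. The function $v_S$ is the error of linear interpolation of $\|y\|^2$ on the Delaunay triangulation of $S$ (cf. [12]), but we use only its definition.

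Let $\mathsf C=0.915965\ldots$ be Catalan's constant, and set

$$\kappa=\frac{\ln2}{\pi}=0.220635\ldots,\qquad \lambda=\frac{\frac\pi4-\frac12-\kappa}{\kappa+\mathsf C-\frac12-\frac12\ln2}=0.22329\ldots. \tag{2}$$

*Definition 1:* For nets $S\subset S'$, the *gain* from $S$ to $S'$ is

$$\Gamma(S,S')=\frac1{1+\lambda}\int_{\mathbb R^2}\Big(\ln\frac{u_S}{u_{S'}}+\lambda\ln\frac{v_S}{v_{S'}}\Big)\,dy .$$

Both logarithms are nonnegative, and gains add along an increasing chain of nets. We will show that sample $i$ gains at least $d_i^2\ln4$, while $n$ samples together gain at most about $|A|\ln n$.

Neither logarithm suffices alone. The first gains too little when the new sample has many equidistant neighbors, and the second gains too little when it has three. The weight $\lambda$ is chosen so that the minimum falls at four.

### C. Two Auxiliary Functions

For $0<c\le1$ define

$$f(c)=\int_0^{1/(2c)}t\ln\frac{1-2ct+t^2}{t^2}\,dt,\qquad g(c)=\int_0^ct\ln\frac{1-t^2}{t/c-t^2}\,dt .$$

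Differentiating, with $c<1$ in the second formula, gives

$$p(c):=-cf'(c)=\int_0^1\frac{t^2\,dt}{t^2+4c^2(1-t)},$$

$$q(c):=cg'(c)=\int_0^1\frac{c^2t\,dt}{1-c^2t}=-1-\frac{\ln(1-c^2)}{c^2}. \tag{3}$$

Thus $p$ is strictly decreasing and $q$ is increasing, so $f$ and $g$ are convex functions of $\ln c$. Also

$$p(c)\ge p(1)=\mu:=3-4\ln2=0.22741\ldots.$$

In closed form,

$$f(\cos\theta)=\cos2\theta\,\ln(2\cos\theta)+\theta\sin2\theta-\tfrac12,\qquad g(c)=\frac12+\frac{1-c^2}{2c^2}\ln(1-c^2), \tag{4}$$

with $g(1)=\frac12$. For the first formula, integrate by parts to obtain $f(\cos\theta)=\operatorname{Re}\int_0^{1/(2\cos\theta)}t(1-te^{\mathrm i\theta})^{-1}dt$. The second follows from (3) and $g(0+)=0$.

The next lemma collects the estimates we need. Every decimal in the proofs comes from evaluating a closed-form constant.

*Lemma 1:* Let $b_0=2/\sqrt5$ and $Q(c)=f(c)+\lambda g(c)-(1+\lambda)\kappa$.

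(a) $\lambda q(c)<\mu$ for $c\le b_0$.

(b) For all $c,c'\in(0,1]$,
$$f(c)+\lambda g(c')-(1+\lambda)\kappa\ge0.014-\mu\ln(c/c').$$
In particular, $Q\ge0.014$.

(c) $Q(c)<0.035$ for $b_0\le c\le1$.

*Proof:* We have $q(b_0)=\frac54\ln5-1=1.0117\ldots$, so $\lambda q(b_0)<0.226$. This gives (a).

Since $p\ge\mu$, we have $f(c)\ge\ln2-\frac12-\mu\ln c$. Next, $g(b_0)=\frac12-\frac18\ln5=0.2988\ldots$, and convexity gives

$$g(c')\ge g(b_0)+q(b_0)\ln(c'/b_0)\ge0.41+q(b_0)\ln c'.$$

By (a) and $\ln c'\le0$, it follows that $\lambda g(c')\ge0.41\lambda+\mu\ln c'$. Now (b) follows from

$$\ln2-\tfrac12-\kappa+\lambda(0.41-\kappa)=0.0147\ldots.$$

Finally, $Q$ is convex in $\ln c$, and (4) gives $Q(b_0)=0.0166\ldots$ and $Q(1)=0.0348\ldots$. This proves (c). ∎

## III. An Extremal Property of the Square

Let $K$ be a bounded convex polygon containing the unit disc about the origin. Write $\rho_K(\theta)$ for its radial function and $h_K(\theta)$ for its support function in direction $\theta$. Both are at least one. Define

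$$I(K)=\int_0^{2\pi}\Big[f\big(1/\rho_K(\theta)\big)+\lambda g\big(1/h_K(\theta)\big)\Big]d\theta-(1+\lambda)\ln4 .$$

We will prove that $I(K)\ge0$. As is customary in planar packing problems [5], we cut $K$ into right triangles with a vertex at the origin.

### A. Right Triangles

Consider a right triangle with angle $\psi\in[0,\pi/2)$ at the origin, adjacent leg $1/b\ge1$, and hypotenuse $1/c$, so that $c=b\cos\psi$. Its contribution to $I$ will be

$$W(b,\psi)=\int_0^\psi\Big[f(b\cos\theta)+\lambda g\Big(\frac{b\cos\psi}{\cos\theta}\Big)-(1+\lambda)\kappa\Big]d\theta .$$

We begin with $b=1$.

*Lemma 2:* The function $W_1(\psi)=W(1,\psi)$ vanishes at $\pi/4$, is positive elsewhere in $(0,\pi/2)$, and is increasing on $[\pi/4,\pi/2)$.

*Proof:* Write $W_1=F+\lambda G-(1+\lambda)\kappa\psi$, where $F$ and $G$ are the integrals of the $f$ and $g$ terms. By (4),

$$F(\psi)=\tfrac12\sin2\psi\,\ln(2\cos\psi)-\tfrac12\psi\cos2\psi .$$

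Hence $F(\pi/4)=\frac14\ln2$ and $F'(\pi/4)=\frac\pi4-\frac12$.

In the integral defining $G$, insert

$$g\Big(\frac{\cos\psi}{\cos\theta}\Big)=\frac12-\int_\theta^\psi q\Big(\frac{\cos\varphi}{\cos\theta}\Big)\tan\varphi\,d\varphi$$

and exchange the order of integration. This gives

$$G'(\psi)=\frac12-\tan\psi\int_0^\psi q\Big(\frac{\cos\psi}{\cos\theta}\Big)d\theta. \tag{5}$$

Put $a=\cos\psi/\cos\theta$ and substitute $\tan\theta=s\tan\psi$. Then $a^2=1-(1-s^2)\sin^2\psi$ and $a^2d\theta=\sin\psi\cos\psi\,ds$. By (3), $G'(\psi)=\frac12-P(\sin^2\psi)$, where

$$P(z)=\int_0^1\!\!\int_0^1\frac{zt}{1-t+zt(1-s^2)}\,dt\,ds .$$

The integrand is increasing and concave in $z$, and hence so is $P$. Therefore the bracket in

$$W_1''(\psi)=\tan\psi\,\big[p(\cos\psi)-2\lambda\cos^2\psi\,P'(\sin^2\psi)\big] \tag{6}$$

is strictly increasing on $(0,\pi/2)$.

At $\psi=\pi/4$ we have $a^{-2}=1+\cos2\theta$. With $\ell=\ln(1+\sec2\theta)$, formulas (3) and (4) become

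$$g(a)=\tfrac12-\tfrac12\ell\cos2\theta,\qquad q(a)=(1+\cos2\theta)\ell-1.$$

The integrals of $\ln(1+\cos x)$ and $\ln\cos x$ over $[0,\pi/2]$ are $2\mathsf C-\frac\pi2\ln2$ and $-\frac\pi2\ln2$. With an additional factor $\cos x$ they are $\frac\pi2-1$ and $\ln2-1$. Consequently

$$\int_0^{\pi/4}\ell\,d\theta=\mathsf C,\qquad\int_0^{\pi/4}\ell\cos2\theta\,d\theta=\frac\pi4-\frac{\ln2}2 .$$

Thus $G(\pi/4)=\frac14\ln2$ and, by (5), $G'(\pi/4)=\frac12-\mathsf C+\frac12\ln2$. The constants (2) now give

$$W_1(0)=W_1(\pi/4)=W_1'(\pi/4)=0 .$$

By two applications of Rolle's theorem, $W_1''$ vanishes at some $\psi_*\in(0,\pi/4)$. By (6), $W_1$ is strictly convex on $[\psi_*,\pi/2)$, so its unique minimum there is the value $0$ at $\pi/4$. On $[0,\psi_*]$ it is concave, with $W_1(0)=0<W_1(\psi_*)$. The lemma follows. ∎

For general $b$ it is convenient to use the coordinates $(b,c)$ as well. Put $\psi(b,c)=\arccos(c/b)$ and $w(b,c)=W(b,\psi(b,c))$. For $c<b$ we have $b\,\partial_b\psi=\cot\psi$, and so

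$$b\,\partial_bw=\big[f(c)+\lambda g(b)-(1+\lambda)\kappa\big]\cot\psi-\int_0^\psi p(b\cos\theta)\,d\theta .$$

Since $f(c)=f(b)+\int_0^\psi p(b\cos\theta)\tan\theta\,d\theta$, this becomes

$$b\,\partial_bw=Q(b)\cot\psi-\int_0^\psi p(b\cos\theta)\,(1-\tan\theta\cot\psi)\,d\theta. \tag{7}$$

*Lemma 3:* We have $W\ge0$ on $(0,1]\times[0,\pi/2)$. For every neighborhood $U$ of $(1,\pi/4)$ there is $\eta_U>0$ such that $W(b,\psi)\ge\eta_U\psi$ outside $U$.

*Proof:* First let $\psi\le\pi/6$. Lemma 1(b) and $\ln\cos^2\theta\le-\theta^2$ give

$$W(b,\psi)\ge0.014\psi-\mu\int_0^\psi\ln\frac{\cos^2\theta}{\cos\psi}\,d\theta\ge\psi\Big[0.014-\mu\Big(\ln\sec\psi-\frac{\psi^2}3\Big)\Big].$$

The function $\ln\sec\psi-\psi^2/3$ is increasing and equals $0.0524\ldots$ at $\pi/6$. Hence $W\ge0.001\psi$.

Next let $\psi\ge\pi/6$ and $b\ge b_0$. By (7) and Lemma 1(c),

$$\tan\psi\cdot b\,\partial_bw\le0.035-\mu(\psi\tan\psi+\ln\cos\psi).$$

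The subtracted term is increasing in $\psi$ and equals $0.0360\ldots$ at $\pi/6$, so $\partial_bw<0$. Raising $b$ with $c$ fixed increases $\psi$, and so keeps us in this region. Therefore

$$W(b,\psi)\ge W_1\big(\arccos(b\cos\psi)\big),$$

with strict inequality when $b<1$. By Lemma 2, $W$ is positive in this region except at $(1,\pi/4)$, and it is at least $W_1(\pi/3)>0$ when $\psi\ge\pi/3$. Continuity on the compact set $[b_0,1]\times[\pi/6,\pi/3]$ now gives both assertions for $b\ge b_0$.

Finally, for $b\le b_0$, differentiation with $\psi$ fixed and Lemma 1(a) give

$$b\,\partial_bW\le\psi\,(\lambda q(b_0)-\mu)\le0.$$

Thus $W(b,\psi)\ge W(b_0,\psi)$. This completes the proof, since we may shrink $U$ so that it avoids the line $b=b_0$. ∎

### B. Polygons

The foot of the perpendicular from the origin may fall outside an edge, and then one of the right triangles is counted negatively. The next proof shows that its neighbors compensate for it.

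*Theorem 1:* Every bounded convex polygon $K$ containing the unit disc satisfies $I(K)\ge0$, with equality for squares circumscribed about the disc. For every $\epsilon>0$ there is $\eta(\epsilon)>0$ such that $I(K)\ge\eta(\epsilon)$ unless $K$ is within Hausdorff distance $\epsilon$ of such a square.

*Proof:* Number the edges counterclockwise. Let edge $j$ have outer normal direction $\nu_j$ and lie on a line at distance $1/b_j$ from the origin. Let the vertex between edges $j$ and $j+1$ have direction $\phi_j$ and distance $1/c_j$.

A *flag* is an edge together with one of its endpoints. It has parameters $(b,c)$ and a *signed angle* in $(-\pi/2,\pi/2)$, namely $\phi_j-\nu_j$ or $\nu_{j+1}-\phi_j$. The absolute value of this angle is $\psi(b,c)$, and the signed angles sum to $2\pi$. We have

$$1/\rho_K(\theta)=b_j\cos(\theta-\nu_j)\ \text{ on }[\phi_{j-1},\phi_j],\qquad 1/h_K(\theta)=\frac{c_j}{\cos(\theta-\phi_j)}\ \text{ on }[\nu_j,\nu_{j+1}].$$

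Split the corresponding integrals, as oriented integrals, at $\nu_j$ and $\phi_j$ respectively. Since $2\pi\kappa=\ln4$, we obtain

$$I(K)=\sum_{\text{flags}}\pm\,w(b,c),$$

where the sign is that of the signed angle, and zero counts as positive.

The signed angles of two consecutive flags add up to the angle subtended by an edge or to an exterior angle of $K$. Their sum is therefore positive. Hence both neighbors of a negative flag $(b,c)$ are positive and have larger $\psi$. The neighbor sharing its vertex has larger $b$, and the neighbor sharing its edge has smaller $c$.

It follows that a stretch of flags with signs $+,-,+,\dots,-,+$, read in the appropriate direction and renumbered, has the form

$$(b_1,c_1),\,(b_2,c_1),\,(b_2,c_2),\,\dots,\,(b_r,c_r),\qquad b_1>\dots>b_r,\quad c_1>\dots>c_r .$$

In particular the signs cannot alternate all the way around $K$. Cutting between every two consecutive positive flags thus divides the flags into such stretches, which we call *runs*. We allow $r=1$. The runs correspond to arcs that partition the boundary of $K$. Each arc joins the foot of a perpendicular, at distance $1/b_1$, to a vertex at distance $1/c_r$. The angle $\alpha$ that it subtends is the sum of the signed angles of the run.

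Suppose $H(b,c)$ is a function for which $\partial_bH$ is nondecreasing in $c$. Then along a run

$$\sum\pm H=\sum_{j<r}\big[H(b_j,c_j)-H(b_{j+1},c_j)\big]+H(b_r,c_r)\ge H(b_1,c_r), \tag{8}$$

because replacing each $c_j$ by $c_r$ can only decrease the brackets, and the sum then telescopes.

This applies to $H=\psi$, since $b\,\partial_b\psi=\cot\psi$. It also applies to $H=w-0.014\psi$. Indeed $Q(b)\ge0.014$, and the integral in (7) increases with $\psi$, so $\partial_bH$ decreases with $\psi$ for fixed $b$. Write $\bar b=b_1$ and $\bar\psi=\psi(b_1,c_r)$. The two instances of (8) give $\alpha\ge\bar\psi$ and

$$I(K)\ge\sum_{\text{runs}}\big[W(\bar b,\bar\psi)+0.014(\alpha-\bar\psi)\big]. \tag{9}$$

Every term is nonnegative by Lemma 3. For a circumscribed square, $I=8W(1,\pi/4)=0$.

For the last assertion it suffices to show that if $I(K_n)\to0$, then a subsequence of $K_n$ converges to a circumscribed square. By (9) and Lemma 3, $\sum(\alpha-\bar\psi)\to0$, and the runs with $(\bar b,\bar\psi)$ outside any fixed neighborhood of $(1,\pi/4)$ have total angle tending to zero. Since $\sum\alpha=2\pi$, there are eight runs with $(\bar b,\bar\psi,\alpha)\to(1,\pi/4,\pi/4)$, and the remaining runs have vanishing total angle.

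The gauge functions of the $K_n$ are $1$-Lipschitz. Along a subsequence they converge locally uniformly to the gauge of a closed convex set $K_\infty$ containing the unit disc, and the endpoints of the eight arcs converge as well. The radial function of $K_\infty$ then takes the values $1$ and $\sqrt2$ alternately in eight equally spaced directions.

Hence $K_\infty$ contains the square spanned by the four farther points. At each of the four nearer points, a supporting line of $K_\infty$ must be tangent to the disc. So $K_\infty$ equals that square, and convergence of the gauges implies Hausdorff convergence. ∎

## IV. Arbitrary Sampling

### A. The Worst Case Cumulative Distance

We first connect $I$ with the gain of a single sample.

*Lemma 4:* Let $S$ be a net and let $x$ be at distance $d>0$ from $S$. Let $V$ be the Voronoi cell of $x$ in $S'=S\cup\{x\}$, and let $K=(2/d)(V-x)$. Then

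$$\Gamma(S,S')\ge d^2\Big(\ln4+\frac{I(K)}{1+\lambda}\Big).$$

*Proof:* By translation and scaling assume $x=0$ and $d=1$. Then

$$K=\{z:\ z\cdot\xi\le\|\xi\|^2\text{ for all }\xi\in S\}$$

is a bounded convex polygon containing the unit disc. Let $y\ne0$ have length $t$ and direction $\theta$.

Suppose $y\in V$, and put $c=1/\rho_K(\theta)$. Then $y/(ct)\in K$ and $2ct\le1$. Hence, for $\xi\in S$,

$$\|y-\xi\|^2\ge t^2+(1-2ct)\|\xi\|^2\ge t^2+1-2ct .$$

Since $u_{S'}(y)=t^2$, integration over $V$ in polar coordinates gives

$$\int\ln\frac{u_S}{u_{S'}}\,dy\ge\int_0^{2\pi}f\big(1/\rho_K(\theta)\big)\,d\theta. \tag{10}$$

Now put $c=1/h_K(\theta)$ and suppose $t<c$. The point $cy/t$ lies in the polar of $K$, so it is a finite convex combination of points $\xi/\|\xi\|^2$ with $\xi\in S$. Therefore

$$y=\sum a_\xi\,\xi,\qquad a_\xi\ge0,\qquad\sum a_\xi\|\xi\|^2=t/c .$$

In particular $\sum a_\xi\le1$. For every $z$,

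$$u_{S'}(z)\le\Big(1-\sum a_\xi\Big)\|z\|^2+\sum a_\xi\|z-\xi\|^2=\|z-y\|^2+t/c-t^2 .$$

Thus $v_{S'}(y)\le t/c-t^2$. Taking $z=0$ in the definition of $v_S$ gives $v_S(y)\ge1-t^2$. Integration over the polar of $K$ yields

$$\int\ln\frac{v_S}{v_{S'}}\,dy\ge\int_0^{2\pi}g\big(1/h_K(\theta)\big)\,d\theta. \tag{11}$$

Combining (10) and (11) proves the lemma. ∎

The boundary of $A$ enters through the quantity

$$B_n(A)=\Delta^2+\int_{3\Delta/\sqrt n}^{3\Delta}|A_t\setminus A|\,\frac{dt}t .$$

It is $o(\ln n)$ for every compact $A$, because $|A_t\setminus A|\to0$. It is bounded when $A$ is regular.

*Theorem 2:* There is an absolute constant $c_0$ such that, for every compact $A\subset\mathbb R^2$ and every $n\ge1$,

$$|A|\log_4n-c_0\Delta^2\le D_n(A)\le|A|\log_4n+c_0B_n(A).$$

In particular $D_n(A)=(|A|+o(1))\log_4n$, and $D_n(A)=|A|\log_4n+O(1)$ if $A$ is regular.

*Proof:* For the upper bound, fix $x_1,\dots,x_n\in A$ and define the nets

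$$S_1=x_1+4\Delta\mathbb Z^2,\qquad S_i=S_1\cup\{x_2,\dots,x_i\}.$$

The points of $S_1$ other than $x_1$ are at distance at least $3\Delta$ from $A$, so $x_i$ is at distance exactly $d_i$ from $S_{i-1}$. When $d_i>0$, let $K_i$ be the polygon of Lemma 4 for this insertion. Adding the gains gives

$$\sum_{i:\,d_i>0}d_i^2\Big(\ln4+\frac{I(K_i)}{1+\lambda}\Big)\le\Gamma(S_1,S_n). \tag{12}$$

Put $\tau=3\Delta$, so that $u_{S_1}\le v_{S_1}\le\tau^2$. The functions $u_{S_1}$ and $u_{S_n}$ agree at all points farther than $\tau$ from $A$. The maximum defining $v_{S_1}(y)$ is attained within $\tau$ of $y$, so $v_{S_1}$ and $v_{S_n}$ agree at all points farther than $2\tau$ from $A$. The integrand of $\Gamma(S_1,S_n)$ therefore vanishes outside the disc $\Omega$ of radius $7\Delta$ about $x_1$. Since $v_{S_n}\ge u_{S_n}$,

$$\Gamma(S_1,S_n)\le\int_\Omega\ln\frac{\tau^2}{u_{S_n}}\,dy\le\int_\Omega\ln\frac{\tau^2}{u_{S_1}}\,dy+\int_{\mathbb R^2}\ln^+\frac{\tau^2}{\min_i\|y-x_i\|^2}\,dy .$$

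The first term on the right is an absolute constant times $\Delta^2$. The set of points within $t$ of a sample has area at most $\min(n\pi t^2,|A_t|)$. Hence the second term is at most

$$\int_0^{\tau/\sqrt n}n\pi t^2\,\frac{2\,dt}t+\int_{\tau/\sqrt n}^{\tau}|A_t|\,\frac{2\,dt}t=\pi\tau^2+|A|\ln n+2\int_{\tau/\sqrt n}^\tau|A_t\setminus A|\,\frac{dt}t .$$

For a suitable absolute $c_0$ we conclude that

$$\Gamma(S_1,S_n)/\ln4\le|A|\log_4n+c_0B_n(A). \tag{13}$$

The upper bound follows from (12), (13), and Theorem 1.

For the lower bound, scale and translate so that $\Delta=\frac12$ and $A\subset[0,1)^2$. Identify the plane with $\mathbb C$ and let $\Lambda_j=(1+\mathrm i)^{-j}\mathbb Z[\mathrm i]$. These square lattices are nested. The lattice $\Lambda_j$ has minimum distance $2^{-j/2}$, and each of its translates has $2^j$ points in $[0,1)^2$.

Let $z$ be uniform on $[0,1)^2$, and let $N_j$ be the number of points of $z+\Lambda_j$ in $A$. Then $N_j\le2^j$ and $EN_j=2^j|A|$. With $J=\lfloor\log_2n\rfloor$, list the points of $A\cap(z+\Lambda_J)$ in order of the first level $j$ at which they appear, and pad the list to length $n$. Apart from the first point listed, a point of level $j$ has $d_i^2\ge2^{-j}$. Thus

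$$E\sum d_i^2\ge\sum_{j=1}^J2^{-j}E(N_j-N_{j-1})-\frac12=\frac{J|A|-1}2\ge|A|\log_4n-1 .$$

Some value of $z$ does at least as well as the mean. ∎

The same proof describes the nearly extremal sequences. Call $x_i$ *$\epsilon$-square* if $d_i>0$ and its Voronoi cell among $x_1,\dots,x_i$ is within Hausdorff distance $\epsilon d_i/2$ of a square of side $d_i$ centered at $x_i$.

*Corollary 1:* For every $\epsilon\in(0,\frac12]$ there is $\eta'(\epsilon)>0$ such that every sequence in $A$ satisfies

$$\sum_{i=2}^nd_i^2+\eta'(\epsilon)\sum_{\substack{2\le i\le n\\ x_i\text{ not }\epsilon\text{-square}}}d_i^2\ \le\ |A|\log_4n+c_0B_n(A).$$

Hence, if $|A|>0$ and $\sum d_i^2\sim|A|\log_4n$, the samples that are not $\epsilon$-square contribute a vanishing fraction of the sum.

*Proof:* Suppose $K_i$ is within $\epsilon$ of a circumscribed square. Then the cell of $x_i$ in $S_i$ lies within $\Delta$ of $x_i$, so no point of $S_1\setminus\{x_1\}$ defines one of its edges. It is therefore also the cell of $x_i$ among $x_1,\dots,x_i$, and $x_i$ is $\epsilon$-square. For every other sample with $d_i>0$, Theorem 1 gives $I(K_i)\ge\eta(\epsilon)$. Now apply (12) and (13). ∎

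*Corollary 2:* Let $A$ be regular. Under Assumption 1, every sampling process in $A$ satisfies, almost surely,

$$C_n\le2(n-1)\sigma^2+L^2\big(|A|\log_4n+O(1)\big),$$

where the $O(1)$ term depends only on $A$. For $s\ge2$ this bound is attained up to that term.

*Proof:* By (1), $C_n-2(n-1)\sigma^2\le L^2\sum d_i^2$, with equality for $m(x)=(Lx,0,\dots,0)$. Apply Theorem 2. ∎

In a square, independent uniform samples give $E\sum d_i^2\sim(|A|/\pi)\ln n$ [14, Prop. 2.1]. For vector labels, arbitrary sampling therefore multiplies the worst case cumulative excess risk asymptotically by exactly $\pi/\ln4\approx2.266$.

### B. Stationary Sampling

Kulkarni and Posner observed that stationarity converts a cumulative bound into a bound at a single time [8, Lemma 5 and Theorem 3]. In the plane this conversion turns out to be sharp, including the logarithm and its coefficient.

*Theorem 3:* If $|A|>0$, then

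$$\sup Ed_n^2=(1+o(1))\,\frac{|A|\log_4n}n,$$

where for each $n$ the supremum is over all stationary processes in $A$. It is enough to consider ergodic processes.

*Proof:* For $2\le i\le n$, discarding the first $n-i$ samples can only increase $d_n$. Stationarity then gives $Ed_n^2\le Ed_i^2$, and so $Ed_n^2\le D_n(A)/(n-1)$.

For the converse, fix $M\ge2$. By removing thin parallel strips, choose disjoint nonempty compact sets $A^1,\dots,A^M\subset A$ of total area at least $(1-1/M)|A|$. Let $\gamma>0$ be the least distance between two of them, and put $l=\lceil n/(M-1)\rceil$. Concatenate $M$ blocks of length $l$, the $j$th of which attains $D_l(A^j)$. Repeat the result periodically and choose the phase uniformly at random. This process is stationary and ergodic.

Successive copies of a block are separated by at least $n$ terms. So if $X_n$ is a term whose NN distance within its block is $d$, then $d_n\ge\min(d,\gamma)$. The terms of a block with $d>\gamma$ are $\gamma$-separated, and their number is bounded independently of $n$. By Theorem 2,

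$$Ed_n^2\ge\frac1{Ml}\sum_{j=1}^M\big(D_l(A^j)-O(1)\big)\ge\Big(\Big(1-\frac1M\Big)^2-o(1)\Big)\frac{|A|\log_4n}n .$$

Since $M$ is arbitrary, the theorem follows. ∎

The process must be allowed to depend on $n$, because Theorem 2 implies $\liminf nEd_n^2\le|A|/\ln4$ for any fixed process.

## V. $k$th Nearest Neighbors

Let $d_i(k)$ be the distance from $x_i$ to its $k$th nearest predecessor. These distances control the bias of the $k$-NN rule [8, Sec. V]. A greedy coloring reduces them to the case $k=1$.

*Theorem 4:* If $A$ is regular then, uniformly in $1\le k<n$,

$$\max_{x_1,\dots,x_n\in A}\ \sum_{i=k+1}^nd_i(k)^2=k|A|\log_4(n/k)+O(k).$$

*Proof:* Give $x_1,\dots,x_k$ distinct colors. Give each later sample one of these $k$ colors that does not occur among its $k-1$ nearest predecessors. Its nearest predecessor of the same color is then at distance at least $d_i(k)$. If the color classes have sizes $n_1,\dots,n_k$, it follows that

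$$\sum_{i>k}d_i(k)^2\le\sum_{j=1}^kD_{n_j}(A)\le k|A|\log_4(n/k)+O(k),$$

by Theorem 2 and concavity of the logarithm.

Conversely, take a sequence attaining $D_{\lfloor n/k\rfloor}(A)$, repeat each term $k$ times in succession, and pad to length $n$. For $j\ge2$, a copy of the $j$th term has at most $k-1$ predecessors closer than the original distance $d_j$. The sum is therefore at least $kD_{\lfloor n/k\rfloor}(A)$, and Theorem 2 applies again. ∎

## VI. Minimum Separation

For an infinite sequence in $A$, let $\delta_n=\min_{i<j\le n}\|x_i-x_j\|$. The construction below is modeled on that of de Bruijn and Erdős [3], with odd Gaussian integers in place of odd integers.

*Theorem 5:* Every sequence in a compact set $A\subset\mathbb R^2$ satisfies

$$\liminf_{n\to\infty}n\delta_n^2\le\frac{|A|}{\ln4}.$$

If the boundary of $A$ has area zero, some sequence attains equality.

*Proof:* We have $\delta_n\le d_n$. If $n\delta_n^2\ge c$ for all large $n$, then $D_n(A)\ge c\ln n-O(1)$. Theorem 2 forces $c\le|A|/\ln4$.

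For the second assertion we may assume $|A|>0$. We construct a set of points with positive weights $\omega$ such that

$$\|z-z'\|\ge\min\big(\omega(z),\omega(z')\big)\qquad\text{for }z\ne z'. \tag{14}$$

Write $N(t)$ for the number of points of weight at least $t$.

Start with the rectangle $R=[0,\frac12\ln2)\times[0,\frac\pi2)\subset\mathbb C$. Call a Gaussian integer *odd* if it is not divisible by $1+\mathrm i$, and group the odd ones into classes $\{\pm\zeta,\pm\mathrm i\zeta\}$. Each class determines a unique member $\zeta$, integer $j\ge0$, and point $z\in R$ with

$$e^z=\zeta/(1+\mathrm i)^j .$$

Give this point the weight $\omega(z)=\ln(1+1/|\zeta|)$. For two different classes with $j\ge j'$, the Gaussian integer $\zeta'(1+\mathrm i)^{j-j'}-\zeta$ is nonzero. Hence

$$e^{|z'-z|}-1\ge|e^{z'-z}-1|\ge1/|\zeta|,$$

which proves (14). The number of classes with $|\zeta|\le T$ is asymptotic to $\pi T^2/8$. Therefore, as $t\to0$,

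$$t^2N(t)\to\frac\pi8=\frac{|R|}{\ln4}. \tag{15}$$

Now replace $\omega(z)$ by the smaller of $\omega(z)$ and the distance from $z$ to the boundary of $R$, and discard points of weight zero. The points that no longer count toward $N(t)$ are $t$-separated and lie within $t$ of the boundary. There are $O(1/t)$ of them, so (15) still holds. Scaling points and weights together gives the same conclusion in any homothetic copy of $R$, with its area in place of $|R|$.

Up to a null set, the interior of $A$ is a countable disjoint union of homothetic copies of $R$. Take the union of their weighted sets. The truncation of the weights ensures (14) between different copies as well. Thus $N(t)$ is finite for every $t>0$, and Fatou's lemma gives $\liminf_{t\to0}t^2N(t)\ge|A|/\ln4$.

List the points by nonincreasing weight $\omega_1\ge\omega_2\ge\cdots$. Then $\omega_n\to0$, and (14) gives $\delta_n\ge\omega_n$. Also $N((1+\epsilon)\omega_n)<n$ for every $\epsilon>0$. Hence $\liminf n\delta_n^2\ge|A|/\ln4$. ∎

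Since $d_n\ge\delta_n$, this single sequence also satisfies $\sum_{i\le n}d_i^2=(|A|+o(1))\log_4n$.

## VII. Conclusion

In the plane, the worst case cumulative squared NN distance is asymptotically $|A|\log_4n$. The hexagonal lattice is optimal for packing at any one scale, but a sequence that is extremal across all scales must be locally square. The same constant governs stationary sampling, $k$th nearest neighbors, and the separation of infinite sequences.

Three questions are not settled here. For scalar labels, Corollary 2 is only an upper bound. We have not determined the constant for $\sum d_i^\gamma$ with $0<\gamma<2$. Finally, the potential is defined in every dimension, but our proof of Theorem 1 is planar, and we do not know the extremal sequences in dimension three or higher.
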